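\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hF}{\widehat F}

\title{A short convergence proof for distributed Nash equilibrium seeking in aggregative games with coupled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the stability and convergence theorem of Liang, Yi and Hong for their distributed continuous-time algorithm in aggregative games with coupled constraints. After a finite time, each trajectory satisfies a variational inequality with a bounded and integrable error. Testing this inequality at three kinds of points bounds the multiplier, shows that the velocity vanishes, and gives stability. No equilibrium is needed in advance, so the proof uses no fixed-point theorem and no multiplier theorem. It also gives convergence to a single primal-dual point.
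\end{abstract}

\section{Introduction}

In an aggregative game, each player's cost depends on the other players through one aggregate quantity. When the players share constraints and communicate only with their neighbors, they must estimate both the aggregate and the constraint prices in order to reach a generalized Nash equilibrium (GNE). Discrete-time algorithms on time-varying networks were given in \cite{KNS} without shared constraints and in \cite{BNG} with them.

In continuous time, Liang, Yi and Hong \cite{LYH} combined projected primal-dual dynamics with sign-based average tracking. Their main result \cite[Theorem 3]{LYH} is stability and convergence for strictly monotone games. Its proof first obtains an equilibrium from the existence theorem for variational inequalities, and a multiplier from separation and tangent cone calculus. It then differentiates a Lyapunov function centered at this pair by means of Fukushima's gradient formula \cite{Fuk}. Finally, it controls the tracking errors against a multiplier that might grow linearly, and examines the limit set.

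Several related results are known. Chen, Cao and Ren \cite{CCR} showed that sign-based tracking becomes exact in finite time. X.-B.~Liang \cite{XBL} proved that the centralized projection dynamics converge for strictly monotone maps and can cycle for monotone ones; see also \cite{GL} for linear constraints. The primal-dual map here is monotone but not strictly so. The works \cite{DPG,BG} treat different dynamics, in which the velocity is projected onto a tangent cone, and they too start from a given primal-dual equilibrium. We know of no shorter published proof for the algorithm of \cite{LYH}. Combining \cite{CCR} with \cite{LYH} would remove the perturbation estimate but leave the other ingredients.

Our aim is to remove those as well. The contributions are the following.
\begin{itemize}
\item We prove convergence by comparing a trajectory with its own time shift, and we bound the multiplier directly from the constraint qualification. The existence of an equilibrium and of a multiplier, which \cite{LYH} establishes beforehand in its Theorems 1 and 2, becomes a consequence.
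\item The analysis after agreement rests on one inequality (Lemma \ref{lem:key}), obtained from the product rule. It needs no gradient formula for a gap function, no Jacobian, and no invariance principle.
\item The assumptions and gains are those of \cite{LYH}. The conclusion is slightly stronger: agreement is exact after a finite time, and the multipliers converge to a point.
\end{itemize}
Remark \ref{rem:credit} identifies the ideas taken from earlier work.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col$ stacks vectors, $\rint$ is the relative interior, and $C_1-C_2=\{z_1-z_2: z_1\in C_1,\ z_2\in C_2\}$.

\section{Preliminaries}

The projection $P_C$ onto a nonempty closed convex set $C$ is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:proj}
(u-P_C(u))^\top(P_C(u)-z)\ge 0,\qquad \forall\, z\in C.
\end{equation}
A map $F$ is \emph{monotone} on $C$ if $(x-y)^\top(F(x)-F(y))\ge0$ for $x,y\in C$, and \emph{strictly monotone} if equality forces $x=y$.

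We use two facts of calculus on a half-line. First, a nonnegative, integrable, $K$-Lipschitz function $f$ tends to zero, since $f(t)^2\le 2K\int_t^\infty f$ (Barbalat's lemma). Second, if $u$ has a Lipschitz derivative, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\dot u(t)\|\le \frac{\|u(t+h)-u(t)\|}{h}+\frac h2\esssup_{s\ge t}\|\ddot u(s)\|,\qquad \forall\, h>0.
\end{equation}

\section{Problem Formulation}

We recall the setting of \cite{LYH}. There are $N\ge2$ players. Player $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\R^{n_i}$, and $x=\col(x_1,\dots,x_N)\in\Omega=\prod_i\Omega_i$. The costs are
\[
J_i(x)=\vartheta_i(x_i,\sigma(x)),\qquad \sigma(x)=\frac1N\sum_i\varphi_i(x_i)\in\R^m.
\]
The maps $\vartheta_i$ and $\varphi_i$, whose derivatives enter the algorithm, are continuously differentiable. Given $A_i\in\R^{l\times n_i}$ and $b_i\in\R^l$, put
\[
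A=[A_1,\dots,A_N],\quad b=\sum_i b_i,\quad \mathcal X=\{x:Ax=b\},\quad \mathcal K=\Omega\cap\mathcal X.
\]
Let $F=\col(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. A \emph{variational GNE} is a point $x^*\in\mathcal K$ such that
\begin{equation}\label{eq:vi}
(y-x^*)^\top F(x^*)\ge0,\qquad\forall\, y\in\mathcal K.
\end{equation}
The players communicate over a graph $\mathcal G(t)$, measurable in $t$, with neighbor sets $\mathcal N_i(t)$.

\begin{assumption}\label{as:game}
Each $J_i$ is of class $C^2$, $F$ is strictly monotone, $\Omega$ is compact and convex, and $0\in\rint(\Omega-\mathcal X)$.
\end{assumption}

\begin{assumption}\label{as:graph}
At every time, $\mathcal G(t)$ is an undirected connected graph on $\mathcal V$.
\end{assumption}

We use the $C^2$ hypothesis only to know that $F$ is Lipschitz on $\Omega$.

\section{Main Results}

We state the algorithm, prove two lemmas, and then prove the theorem.

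\subsection{Distributed Algorithm}

Let $G_i(x_i,y)=\nabla_{x_i}\vartheta_i(x_i,y)+\frac1N\varphi_i'(x_i)^\top\nabla_y\vartheta_i(x_i,y)$, so that $G_i(x_i,\sigma(x))=\nabla_{x_i}J_i(x)$. The algorithm of \cite{LYH} is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\dot x_i&=P_{\Omega_i}\big(x_i-G_i(x_i,\eta_i)-\tfrac\gamma N A_i^\top\lambda_i\big)-x_i,\\
\dot\lambda_i&=\beta\sum_{j\in\mathcal N_i(t)}\sgn(\lambda_j-\lambda_i)+\gamma(A_ix_i-b_i),\\
\dot\zeta_i&=\alpha\sum_{j\in\mathcal N_i(t)}\sgn(\eta_j-\eta_i),\qquad \eta_i=\zeta_i+\varphi_i(x_i),
\end{aligned}\right.
\end{equation}
where $\sgn$ acts on each coordinate. The gains satisfy
\begin{equation}\label{eq:gains}
\gamma>0,\qquad \alpha>(N-1)\bar f_1,\qquad \beta>\gamma(N-1)\bar f_2,
\end{equation}
with $\bar f_1=\diam\Omega\cdot\max_i\max_{\Omega_i}\|\varphi_i'\|$ and $\bar f_2=\max_i\max_{x_i\in\Omega_i}\|A_ix_i-b_i\|$.

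Call a state $\xi=(x_i,\lambda_i,\zeta_i)_{i\in\mathcal V}$ \emph{admissible} if $x\in\Omega$ and $\sum_i\zeta_i=0$. We allow every admissible initial state. This includes the choice in \cite{LYH}, namely $x(0)\in\Omega$, $\lambda_i(0)=A_ix_i(0)-b_i$ and $\zeta_i(0)=0$.

As in \cite{LYH}, solutions are those of Filippov \cite{Fil}. They are absolutely continuous. At almost every time they satisfy \eqref{eq:alg} with each scalar term $\sgn(\nu_j-\nu_i)$ replaced by a number $s_{ij}$ such that
\begin{equation}\label{eq:sign}
s_{ij}=-s_{ji}\in[-1,1],\qquad s_{ij}=\sgn(\nu_j-\nu_i)\ \text{ if }\nu_j\ne\nu_i.
\end{equation}
Indeed, these conditions survive the limits and convex combinations in Filippov's definition. Uniqueness of solutions will not be needed.

The first equation of \eqref{eq:alg} has the form $\dot x=q-x$ with $q(t)\in\Omega$. Hence
\[
x(t)=e^{-t}x(0)+\int_0^te^{s-t}q(s)\,ds
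\]
is an average of points of $\Omega$. Thus $x(t)\in\Omega$ and $\|\dot x\|\le\diam\Omega$. It follows that $\|\dot\xi\|$ has a bound independent of the admissible initial state, and solutions extend to $[0,\infty)$.

Define
\[
\bar\lambda=\frac1N\sum_i\lambda_i,\qquad r(x)=\frac\gamma N(Ax-b).
\]
The sign terms cancel when \eqref{eq:alg} is summed over $i$, so
\begin{equation}\label{eq:means}
\frac1N\sum_i\eta_i=\sigma(x),\qquad \dot{\bar\lambda}=r(x).
\end{equation}

\begin{remark}\label{rem:typo}
In \cite{LYH}, $\bar\lambda$ is defined by $\dot{\bar\lambda}=r(x)$ and $\bar\lambda(0)=\frac\gamma N(Ax(0)-b)$, whereas the mean of the prescribed $\lambda_i(0)$ is $\frac1N(Ax(0)-b)$. This mismatch must be corrected for the theorem to hold (Section \ref{sec:ex}). One can either delete $\gamma$ from $\bar\lambda(0)$ or insert it in $\lambda_i(0)$. Theorem \ref{thm:main} covers both corrections.
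\end{remark}

\subsection{Convergence Analysis}

The first lemma is a version of the finite-time tracking property of \cite{CCR}.

\begin{lemma}\label{lem:agree}
Under Assumption \ref{as:graph}, let absolutely continuous scalar functions $\nu_i$ satisfy
\[
\dot\nu_i=a\sum_{j\in\mathcal N_i(t)}s_{ij}+d_i,\qquad |d_i|\le f,
\]
almost everywhere, with $s_{ij}$ as in \eqref{eq:sign}. Suppose $\kappa=\frac a{N-1}-f>0$. Then $\epsilon=\max_i\nu_i-\min_i\nu_i$ vanishes for all $t\ge\epsilon(0)/(2\kappa)$.
\end{lemma}

\begin{proof}
The function $M=\max_i\nu_i$ is absolutely continuous. Take $t>0$ at which the equations hold, $M$ is differentiable and $\epsilon(t)>0$. Let $S=\{i:\nu_i(t)=M(t)\}\ne\mathcal V$. For $i\in S$, the function $M-\nu_i$ has a minimum at $t$, so $\dot\nu_i=\dot M$. Sum the equations over $S$. Edges inside $S$ cancel, every edge leaving $S$ contributes $-a$, and at least one edge leaves $S$. Hence $\dot M\le f-a/|S|\le-\kappa$.

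The same applies to the functions $-\nu_i$, so $\dot\epsilon\le-2\kappa$ almost everywhere on $\{\epsilon>0\}$. Thus $\epsilon$ reaches zero by time $\epsilon(0)/(2\kappa)$ and cannot leave it.
\end{proof}

Next, for $\theta=\col(x,\bar\lambda)\in\Theta=\Omega\times\R^l$, put
\[
\hF(\theta)=\begin{bmatrix}F(x)+\frac\gamma NA^\top\bar\lambda\\-r(x)\end{bmatrix},\qquad
\Phi(\theta)=P_\Theta(\theta-\hF(\theta))-\theta
=\begin{bmatrix}P_\Omega\big(x-F(x)-\frac\gamma NA^\top\bar\lambda\big)-x\\r(x)\end{bmatrix}.
\]
The zero set of $\Phi$ is the set denoted by $X^*\times\Lambda^*$ in \cite{LYH}. We do not assume that it is nonempty. Both maps are Lipschitz on $\Theta$, and $\hF$ is monotone because
\begin{equation}\label{eq:mono}
(\theta-\theta')^\top(\hF(\theta)-\hF(\theta'))=(x-x')^\top(F(x)-F(x'))=:D(x,x')\ge0.
\end{equation}

\begin{lemma}\label{lem:key}
Let $\theta:[\tau,\infty)\to\Theta$ solve $\dot\theta=\Phi(\theta)$, and put $w=-(\dot\theta+\hF(\theta))^\top\dot\theta$. Then, for all $t\ge\tau$, we have $w\ge0$ and
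\begin{gather}
(\dot\theta+\hF(\theta))^\top(\theta-z)\le w,\qquad\forall\, z\in\Theta,\label{eq:key}\\
w(t)+\int_\tau^t w\le c:=w(\tau)+\tfrac12\|\dot\theta(\tau)\|^2.\label{eq:error}
\end{gather}
\end{lemma}

\begin{proof}
Put $p=\theta+\dot\theta$ and $v=-\dot\theta-\hF(\theta)$, so that $w=v^\top\dot\theta$ and $p=P_\Theta(p+v)$. By \eqref{eq:proj},
\[
v^\top(p-z)\ge0,\qquad\forall\, z\in\Theta.
\]
This is \eqref{eq:key}, and $z=\theta$ gives $w\ge0$.

The functions $\dot\theta=\Phi(\theta)$ and $\hF(\theta)$ are locally Lipschitz in time. Fix $t>\tau$ at which both are differentiable. By the last display, $s\mapsto v(t)^\top p(s)$ is maximal at $s=t$. Hence $v^\top\dot p=0$, that is, $v^\top\ddot\theta=-w$. Passing to difference quotients in \eqref{eq:mono} gives $\dot\theta^\top\frac d{dt}\hF(\theta)\ge0$. Therefore
\[
\frac d{dt}\Big(w+\tfrac12\|\dot\theta\|^2\Big)=v^\top\ddot\theta+(\dot v+\ddot\theta)^\top\dot\theta=-w-\dot\theta^\top\frac d{dt}\hF(\theta)\le-w.
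\]
Integration gives \eqref{eq:error}.
\end{proof}

We can now prove the theorem. It contains \cite[Theorem 3]{LYH}, read as in Remark \ref{rem:typo}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:game} and \ref{as:graph} and condition \eqref{eq:gains} hold. The game has a unique variational GNE $x^*$, and the zero set of $\Phi$ has the form $X^*\times\Lambda^*$ with $X^*=\{x^*\}$ and $\Lambda^*\ne\emptyset$. Every solution of \eqref{eq:alg} with an admissible initial state is bounded, and:
\begin{itemize}
\item[(i)] after a finite time, $\lambda_i=\bar\lambda$ and $\eta_i=\sigma(x)$ for all $i$;
\item[(ii)] $(x(t),\bar\lambda(t))$ converges to a point of $X^*\times\Lambda^*$, so its distance from that set tends to zero.
\end{itemize}
Moreover, for each $\lambda^*\in\Lambda^*$, the equilibrium $\xi^*=(x_i^*,\lambda^*,\sigma(x^*)-\varphi_i(x_i^*))_{i\in\mathcal V}$ of \eqref{eq:alg} is Lyapunov stable within the admissible states.
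\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:agree} to each coordinate of the $\eta_i$ with $(a,f)=(\alpha,\bar f_1)$, and to each coordinate of the $\lambda_i$ with $(a,f)=(\beta,\gamma\bar f_2)$. Let $\tau$ be the largest of the resulting times $\epsilon(0)/(2\kappa)$. By \eqref{eq:means}, assertion (i) holds for $t\ge\tau$. Hence $\theta=\col(x,\bar\lambda)$ solves $\dot\theta=\Phi(\theta)$ on $[\tau,\infty)$. On this interval $\dot\theta$ is bounded, and so $\dot\theta=\Phi(\theta)$ is also Lipschitz in $t$. We now make three choices of $z$ in \eqref{eq:key}.

\medskip\noindent\emph{Step 1: a point whose residual opposes the multiplier.}
The set $\Omega-\mathcal X$ is a neighborhood of $0$ in its linear span, and a linear map is open onto its image. So $r(\Omega)=\frac\gamma NA(\Omega-\mathcal X)$ contains a closed ball about $0$, of some radius $\delta>0$, in its own span $L$.

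Let $\mu=P_L(\bar\lambda)$. Then $\dot\mu=r(x)$ and $\bar\lambda-\mu$ is constant. Whenever $\mu\ne0$, choose $y\in\Omega$ with $r(y)=-\delta\mu/\|\mu\|$. With $z=\col(y,\bar\lambda)$, inequality \eqref{eq:key} gives
\[
\mu^\top\dot\mu+\delta\|\mu\|=\bar\lambda^\top(r(x)-r(y))\le w-(\dot x+F(x))^\top(x-y)\le C
\]
for a constant $C$, since $w$, $\dot x$, $F(x)$ and $x-y$ are bounded. Thus $\|\mu\|$ decreases whenever it exceeds $C/\delta$. So $\theta$ is bounded, and by (i) so is $\xi$.

\medskip\noindent\emph{Step 2: the trajectory at another time.}
Fix $h>0$. Add \eqref{eq:key} at time $t$ with $z=\theta(t+h)$ to \eqref{eq:key} at time $t+h$ with $z=\theta(t)$. By \eqref{eq:mono},
\[
\frac d{dt}\,\tfrac12\|\theta(t+h)-\theta(t)\|^2+D(x(t+h),x(t))\le w(t)+w(t+h).
\]
By \eqref{eq:error}, the nonnegative Lipschitz function $t\mapsto D(x(t+h),x(t))$ is integrable, so it tends to zero. Since $D$ is continuous on the compact set $\Omega\times\Omega$ and positive off the diagonal, $x(t+h)-x(t)\to0$.

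Apply \eqref{eq:taylor} to $u=x$, let $t\to\infty$, and then let $h\to0$. This gives $\dot x\to0$, and hence $\ddot{\bar\lambda}=\frac\gamma NA\dot x\to0$. Apply \eqref{eq:taylor} to the bounded function $u=\bar\lambda$, let $t\to\infty$, and then let $h\to\infty$. This gives $\dot{\bar\lambda}\to0$. Thus $\Phi(\theta(t))\to0$, and by Step 1 the trajectory has a cluster point that is a zero of $\Phi$.

\medskip\noindent\emph{Step 3: a zero of $\Phi$.}
Let $\theta^*=\col(x^*,\lambda^*)$ be any zero of $\Phi$. For the constant solution $\theta^*$, inequality \eqref{eq:key} reads
\begin{equation}\label{eq:rest}
\hF(\theta^*)^\top(\theta^*-z)\le0,\qquad\forall\, z\in\Theta.
\end{equation}
Since $r(x^*)=0$, we have $x^*\in\mathcal K$, and $z=\col(y,\lambda^*)$ with $y\in\mathcal K$ gives \eqref{eq:vi}. Two solutions $x^*,y^*$ of \eqref{eq:vi} satisfy $D(x^*,y^*)\le0$, so they coincide. This proves the claims about $x^*$ and the zero set.

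Add \eqref{eq:rest} with $z=\theta(t)$ to \eqref{eq:key} with $z=\theta^*$. By \eqref{eq:mono}, $\frac d{dt}\frac12\|\theta-\theta^*\|^2\le w$, whence
\begin{equation}\label{eq:fejer}
\sup_{t\ge s}\|\theta(t)-\theta^*\|^2\le\|\theta(s)-\theta^*\|^2+2\int_s^\infty w,\qquad s\ge\tau.
\end{equation}
If $\theta^*$ is the cluster point from Step 2, the right side tends to zero along a sequence $s\to\infty$. This proves (ii).

For stability, let $\theta^*$ be any zero again, and let the admissible initial state tend to the corresponding $\xi^*$. The initial disagreements tend to zero, so $\tau\to0$. The uniform bound on $\dot\xi$ gives $\sup_{t\le\tau}\|\xi(t)-\xi^*\|\to0$. In particular $\theta(\tau)\to\theta^*$ and $\dot\theta(\tau)=\Phi(\theta(\tau))\to0$, so $c\to0$ in \eqref{eq:error}. Now \eqref{eq:fejer} with $s=\tau$ gives $\sup_{t\ge\tau}\|\theta(t)-\theta^*\|\to0$. For $t\ge\tau$ we have $\lambda_i=\bar\lambda$ and $\zeta_i=\sigma(x)-\varphi_i(x_i)$. Hence $\sup_{t\ge0}\|\xi(t)-\xi^*\|\to0$.
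\end{proof}

\begin{remark}\label{rem:credit}
Several of the devices above have earlier sources.
\begin{itemize}
\item The spread $\epsilon$ is a standard Lyapunov function for consensus; see, e.g., \cite{GG}.
\item Along a trajectory, $w+\frac12\|\dot\theta\|^2$ equals the regularized gap function of \cite{Fuk}, which is part of the Lyapunov function in \cite{LYH}. We claim no novelty for this quantity. The identity $v^\top\dot p=0$ is the indicator-function case of Br\'ezis's chain rule \cite{Bre}, which Bo\c t and Csetnek \cite{BC} applied along $x+\dot x$ in gradient problems.
\item Step 1 follows the familiar way of bounding multipliers by a Slater point, as in \cite{NO}.
\item Comparison with a time shift is classical for monotone evolution equations \cite{Bre}, which satisfy \eqref{eq:key} with $w=0$. Djafari Rouhani \cite{DR} studied perturbed equations of this kind without assuming that an equilibrium exists. Ghosh \cite{Gho} compares best responses with later actions in congestion games.
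\end{itemize}
The simplification here comes from treating $w$ as an error in \eqref{eq:key} that is the same for every $z$. This permits the moving test points of Steps 1 and 2.
\end{remark}

\section{Numerical Example}\label{sec:ex}

The following example is solved in closed form and shows why the correction in Remark \ref{rem:typo} is needed. Take two connected players with
\[
\Omega_i=[-3,3],\quad\varphi_i(x_i)=x_i,\quad\vartheta_i(x_i,\sigma)=2x_i\sigma,\quad A_i=1,\quad b_i=0,
\]
and $(\alpha,\beta,\gamma)=(9,7,2)$. Then $F(x)=\col(2x_1+x_2,\,x_1+2x_2)$, all hypotheses hold, $x^*=0$ and $\Lambda^*=\{0\}$. Start from $x_i(0)=\lambda_i(0)=1$ and $\zeta_i(0)=0$, as \cite{LYH} prescribes. Substitution shows that
\[
x_i(t)=3e^{-2t}-2e^{-t},\qquad\lambda_i(t)=4e^{-t}-3e^{-2t},\qquad\zeta_i(t)=0
\]
solves \eqref{eq:alg}: the sign terms vanish, and the argument of the projection is $-3e^{-2t}\in\Omega_i$. This solution tends to zero, as Theorem \ref{thm:main} asserts. The uncorrected formula for $\bar\lambda$ gives $\lambda_i(t)+1$, which neither tracks $\lambda_i$ nor approaches $\Lambda^*$.

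\section{Conclusions}

The stability and convergence theorem of Liang, Yi and Hong was derived from the projection inequality and elementary calculus. Once the players agree, one variational inequality with an integrable error gives boundedness, convergence and stability. The variational GNE and a multiplier are obtained as the limit of the algorithm itself.

\begin{thebibliography}{99}\small

\bibitem{BNG} G.~Belgioioso, A.~Nedi\'c and S.~Grammatico, Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks, arXiv:1907.00191.

\bibitem{BG} M.~Bianchi and S.~Grammatico, Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents, arXiv:1911.12266.

\bibitem{BC} R.~I.~Bo\c t and E.~R.~Csetnek, A forward-backward dynamical approach to the minimization of the sum of a nonsmooth convex with a smooth nonconvex function, arXiv:1507.01416.

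\bibitem{Bre} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CCR} F.~Chen, Y.~Cao and W.~Ren, Distributed average tracking of multiple time-varying reference signals with bounded derivatives, \emph{IEEE Trans. Automat. Control} 57 (2012), 3169--3174.

\bibitem{DPG} C.~De~Persis and S.~Grammatico, Continuous-time integral dynamics for monotone aggregative games with coupling constraints, arXiv:1805.03270.

\bibitem{DR} B.~Djafari Rouhani, Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces, \emph{J. Math. Anal. Appl.} 147 (1990), 465--476.

\bibitem{Fil} A.~F.~Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.

\bibitem{Fuk} M.~Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, \emph{Math. Programming} 53 (1992), 99--110.

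\bibitem{GL} X.-B.~Gao and L.-Z.~Liao, A neural network for monotone variational inequalities with linear constraints, \emph{Phys. Lett. A} 307 (2003), 118--128.

\bibitem{Gho} A.~Ghosh, Continuous best-response dynamics in concave games, arXiv:2612.39751.

\bibitem{GG} D.~G\'omez-Guti\'errez, C.~R.~V\'azquez, S.~\v Celikovsk\'y, J.~D.~S\'anchez-Torres and J.~Ruiz Le\'on, On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs, arXiv:1811.00111.

\bibitem{KNS} J.~Koshal, A.~Nedi\'c and U.~V.~Shanbhag, Distributed algorithms for aggregative games on graphs, \emph{Oper. Res.} 64 (2016), 680--704.

\bibitem{LYH} S.~Liang, P.~Yi and Y.~Hong, Distributed Nash equilibrium seeking for aggregative games with coupled constraints, \emph{Automatica} 85 (2017), 179--185; arXiv:1609.02253.

\bibitem{XBL} X.-B.~Liang, On the analysis of a recurrent neural network for solving nonlinear monotone variational inequality problems, \emph{IEEE Trans. Neural Networks} 13 (2002), no.~2.

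\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar, Approximate primal solutions and rate analysis for dual subgradient methods, \emph{SIAM J. Optim.} 19 (2009), 1757--1780.

\end{thebibliography}
\end{document}
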